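\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\bm{V}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Jac}{Jac}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
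\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Degree Bounds for Making Polynomial Loop Invariants Inductive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial equation can hold in every reachable state of a loop without being preserved by the loop body. To prove it by induction, one must add further equations. We ask how large their degree has to be. Consider a loop with $n$ variables, nondeterministic branches of degree at most $D$, and an inequation guard of degree at most $d$. Let $q$ be the number of irreducible components of the Zariski closure of its reachable states. We show that all invariants of degree at most $d$ follow from an inductive system of equations whose degree is bounded by an elementary function of $n,d,D,q$. Using multiplier ideals, we lower the bound to $q\,d^n(nD)^{n^2q}$ for single-path loops, and for unguarded loops in which every branch maps this closure onto a dense subset of itself.

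For unguarded loops with integer initial values and branches that are invertible over $\Z$, the number $q$ is bounded in terms of $n$ alone. All invariants of degree at most $d$ can then be generated with a number of arithmetic operations that is polynomial for fixed $n$, and doubly exponential in general. A doubly exponential bound also holds for unguarded loops whose branches are polynomial automorphisms over $\Q$. Earlier bounds for these loops were towers of exponentials. Finally, we show that equations of doubly exponential degree can be necessary.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The usual way to prove that a property holds throughout the execution of a loop is induction: the property holds initially, and each iteration preserves it. A true property often fails the second test, because of states that satisfy it but are never reached. It must then be strengthened. In this paper, we study the cost of this strengthening when all properties are polynomial equations.

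We work with the loops of Bayarmagnai, Mohammadi and Pr\'ebet \cite{BMP}. Let $\ab\in\C^n$, let $h\in\C[\xb]=\C[x_1,\ldots,x_n]$, and let $F_1,\ldots,F_k:\C^n\to\C^n$ be polynomial maps. We write $\mL=\mL(\ab,h,(F_1,\ldots,F_k))$ for the loop
\begin{center}
\fbox{\begin{minipage}{0.62\linewidth}
\begin{algorithmic}
\State $\xb\gets\ab$
\While{$h(\xb)\neq0$}
\State $\xb\gets F_i(\xb)$ for an arbitrary $i\in\{1,\ldots,k\}$
\EndWhile
\end{algorithmic}
\end{minipage}}
\end{center}
The loop is \emph{unguarded} if $h=1$, and \emph{single-path} if $k=1$. Throughout, $D\geq2$ is an integer bounding the degrees of the $F_i$, and $d\geq\max(1,\deg h)$ is an integer.

\begin{definition}
The state $\ab$ is \emph{reachable}, and so is every $F_i(\bb)$ with $\bb$ reachable and $h(\bb)\neq0$. We denote by $Z_\mL$ the Zariski closure of the set of reachable states, and by $q(\mL)$ its number of irreducible components. An \emph{invariant} is a polynomial vanishing on $Z_\mL$. The invariants of degree at most $d$ form a vector space $I_{\mL,d}$.
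\end{definition}

\begin{definition}
A variety $W\subset\C^n$ is \emph{inductive} if $\ab\in W$ and $F_i(W\setminus\V(h))\subset W$ for all $i$. The \emph{inductive degree} $\Delta_\mL(d)$ is the least $\Delta\geq d$ such that some inductive variety contained in $\V(I_{\mL,d})$ is defined by equations of degree at most $\Delta$.
\end{definition}

Thus $\Delta_\mL(d)$ is the degree needed to prove all invariants of degree at most $d$ by induction. A variety $X\supset Z_\mL$ has two distinguished inductive subvarieties, and both are hard to handle.

The smallest is $Z_\mL$. It is not computable for branching loops \cite{HOPW}, and its degree is not bounded in terms of $n$ and $D$. For instance, the linear update $(x_1,x_2)\gets(2x_1,2^mx_2)$ started at $(1,1)$ gives the curve $x_2=x_1^m$.

The largest is, for unguarded loops, the invariant set $S_{(F,X)}$ on which the general algorithms of \cite{BMP} are built. It is obtained by intersecting iterated preimages of $X$. After $N$ iterations the equations can have degree $dD^N$, and the general bounds on $N$ quoted in \cite{BMP} are Ackermannian.

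We ask whether there is an inductive variety of moderate degree \emph{between} these two extremes. The answer is governed by the number of components of $Z_\mL$. Their degrees play no role.

\medskip
\noindent\textbf{Related works.}
Many methods search for inductive equations of a prescribed degree, by constraint solving \cite{SSM} or by abstract interpretation \cite{RCK}. For unguarded loops with affine updates, composition does not raise degrees, so $\Delta_\mL(d)=d$. This fact underlies the completeness results of \cite{Karr,RCK}. For nonlinear updates, the complete methods of \cite{MOS,BMP} let the degree grow until a chain of ideals or varieties stabilizes. The distinction between invariants and inductive invariants of linear loops is studied in \cite{AKSV}. We know of no earlier bound on $\Delta_\mL(d)$ for nonlinear loops other than those given by such chains.

Checking an invariant of a branching loop is the zeroness problem for polynomial automata, which is Ackermann-complete \cite{BDSW}. The single-path case is PSPACE-hard \cite{CDMP}. The closest earlier results are the primitive recursive bounds of Novikov and Yakovenko \cite{NY} and of Benedikt, Duff, Sharad and Worrell \cite{BDSW}. They hold under conditions that include polynomial automorphisms, and they are towers of exponentials whose height grows with $n$. Elementary bounds are known for coverability in invertible \emph{affine} nets \cite{BDSW,SS}.

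Our tools come from two other areas. The use of vanishing theorems to produce equations of low degree goes back to Esnault and Viehweg \cite{EV}, and the perturbation in Lemma~\ref{lem:isolate} is the standard tie-breaking argument of birational geometry \cite{AS,Kaw}. For vector fields, degree control along an increasing sequence of prime ideals appears in Nesterenko's multiplicity estimates \cite{Nes}. Our bound on $q(\mL)$ adapts the $p$-adic method by which Bell, Ghioca and Tucker \cite{BGT} bound periods of subvarieties; see \cite{CX,Whang} for several maps.

\medskip
\noindent\textbf{Our contributions.}
Write $q=q(\mL)$. In Section~\ref{sec:general}, a short descent argument gives
\[
\Delta_\mL(d)\leq q\,(Dd^n)^{2^{nq}}
\]
for every loop (Theorem~\ref{thm:general}). Section~\ref{sec:single} contains our main bound,
\[
\Delta_\mL(d)\leq q\,d^n(nD)^{n^2q}.
\]
It holds for unguarded loops such that each $F_i(Z_\mL)$ is dense in $Z_\mL$ (Theorem~\ref{thm:main}), and for all single-path loops (Corollary~\ref{cor:singlepath}). The coefficients, the initial value and the number of branches enter these bounds only through $q$.

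In Section~\ref{sec:algo}, we give an algorithm for loops over $\Q$ that computes $I_{\mL,d}$ from any $\Delta\geq\Delta_\mL(d)$, using $k(D\Delta)^{O(n^2)}$ arithmetic operations. In Section~\ref{sec:invertible}, we bound $q$ for unguarded loops whose branches are polynomial automorphisms over $\Q$ and whose initial value is rational. This makes the number of operations doubly exponential, and the verification problem elementary. If the branches, their inverses and the initial value are integral, the number of operations is polynomial in $k,d,D$ for each fixed $n$ (Corollary~\ref{cor:auto}).

In Section~\ref{sec:lower}, we show that the inductive degree of these integral loops can be exponential in $n$ when $q=1$. It can also be exponential in $q$ and doubly exponential in $n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inductive varieties of arbitrary loops}\label{sec:general}
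%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We write $\V(E)$ for the zero set in $\C^n$ of a set $E$ of polynomials, and $I(W)$ for the ideal of a variety $W$. The \emph{degree} of a variety is the sum of the degrees of its irreducible components. We use the following facts from \cite{Heintz,HS}.
\begin{itemize}
\item[(B1)] One has $\deg(W\cap W')\leq\deg W\cdot\deg W'$. A variety in $\C^n$ defined by any number of equations of degree at most $e\geq1$ has degree at most $e^n$.
\item[(B2)] Every variety $W$ is defined by equations of degree at most $\deg W$.
\end{itemize}

The idea is to keep one irreducible variety around each component of $Z_\mL$, and to shrink it whenever induction fails. Each such step lowers a dimension.

\begin{theorem}\label{thm:general}
Every loop $\mL$ satisfies $\Delta_\mL(d)\leq q\,(Dd^n)^{2^{nq}}$, where $q=q(\mL)$.
\end{theorem}
\begin{proof}
Let $Z_1,\ldots,Z_q$ be the components of $Z_\mL$. Call $j$ \emph{active} if $Z_j\not\subset\V(h)$. For such $j$, the reachable states of $Z_j$ at which $h\neq0$ are dense in $Z_j$. Hence $F_i(Z_j)\subset Z_\mL$, and by irreducibility $F_i(Z_j)\subset Z_{\sigma_i(j)}$ for some index $\sigma_i(j)$.

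If $j$ is active, let $W_j$ be a component of $\V(I_{\mL,d})$ containing $Z_j$. Otherwise, let $W_j$ be a component of $\V(I_{\mL,d})\cap\V(h)$ containing $Z_j$. By (B1), $\deg W_j\leq d^n$.

Suppose that all the $W_j$ have degree at most $e$, and that $F_i(W_j)\not\subset W_{\sigma_i(j)}$ for some $i$ and some active $j$. By (B2), there is $P\in I(W_{\sigma_i(j)})$ of degree at most $e$ such that $P\circ F_i$ does not vanish on $W_j$. It does vanish on $Z_j$. Replace $W_j$ by a component of $W_j\cap\V(P\circ F_i)$ containing $Z_j$. Its dimension is smaller, and its degree is at most $De^2$.

There are at most $nq$ such steps, and each of them squares the quantity $De$. When no step applies, $W=\bigcup_jW_j$ is inductive, since the inactive $W_j$ lie in $\V(h)$. Moreover, $W\subset\V(I_{\mL,d})$ and $\deg W\leq q(Dd^n)^{2^{nq}}$. We conclude by (B2).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
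\section{A singly exponential bound}\label{sec:single}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The degree is squared in the proof above because we describe each $W_j$ by equations of degree $\deg W_j$, which can be much larger than the degree of the equations that produced it. We now show that a more careful choice of $W_j$ loses only a factor $n$. The new equations describe $W_j$ only near the general point of $Z_j$.

\subsection{Isolating an irreducible variety}

\begin{definition}
Let $Z\subset W$ be irreducible varieties. A set of polynomials $E$ \emph{isolates $W$ along $Z$} if $W$ is the only irreducible component of $\V(E)$ that contains $Z$.
\end{definition}

In this situation, every irreducible variety $Y$ with $Z\subset Y\subset\V(E)$ is contained in $W$.

We recall what we need about multiplier ideals from \cite[Chapter~9]{Laz}. A \emph{divisor over} $\C^n$ is a prime divisor $G$ on a smooth variety $X'$ with a proper birational morphism $\mu:X'\to\C^n$. Its \emph{center} is the irreducible variety $\mu(G)$, and its \emph{log discrepancy} is the positive integer $A(G)=1+\ord_G(K_{X'/\C^n})$. For a non-zero ideal $\fa$, one has $\ord_G\fa\geq1$ if the center of $G$ lies in $\V(\fa)$, and $\ord_G\fa=0$ otherwise.

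For non-zero ideals $\fa,\fb\subset\C[\xb]$ and rational numbers $s,t\geq0$, the multiplier ideal $\mJ(\fa^s\fb^t)\subset\C[\xb]$ has the following properties.
\begin{itemize}
\item[(J1)] Its zero set is the union of the centers of the divisors $G$ over $\C^n$ such that
\[
s\ord_G\fa+t\ord_G\fb\geq A(G).
\]
The finitely many such divisors on one log resolution of $\fa\fb$ already give this union.
\item[(J2)] If $\fa$ and $\fb$ are generated in degrees at most $e$ and $e'$, then $\mJ(\fa^s\fb^t)$ is generated in degree at most $\lfloor se+te'\rfloor$.
\end{itemize}
Property (J2) is the global generation theorem \cite[Proposition~9.4.26]{Laz} on $\mathbb P^n$. Indeed, homogenize the generators to degrees $e$ and $e'$, and let $\mJ$ be the resulting multiplier ideal sheaf. Nadel vanishing gives $H^i(\mathbb P^n,\mJ(l-n-1))=0$ for $i>0$ and $l>se+te'$. Hence $\mJ$ is $m$-regular for $m=\lfloor se+te'\rfloor$, so $\mJ(m)$ is globally generated.

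\begin{lemma}\label{lem:isolate}
Let $\fa\neq0$ be an ideal generated in degree at most $e$, and let $Z\subset\V(\fa)$ be irreducible. There are an irreducible variety $W$ with $Z\subset W\subset\V(\fa)$ and a finite set of polynomials of degree at most $ne$ that isolates $W$ along $Z$.
\end{lemma}
\begin{proof}
Blowing up $Z$ gives a divisor over $\C^n$ with center $Z$ and log discrepancy $\operatorname{codim}Z\leq n$. By (J1), $Z\subset\V(\mJ(\fa^n))$.

Since $Z$ is irreducible, it lies in a finite union of centers only if it lies in one of them. Therefore, by (J1), there is a least $\lambda$ such that $Z\subset\V(\mJ(\fa^\lambda))$. It is rational, satisfies $0<\lambda\leq n$, and
\[
\lambda\ord_{G_0}\fa=A(G_0)
\]
for some divisor $G_0$ whose center $W$ contains $Z$. In particular, $W\subset\V(\fa)$.

Let $\fb=I(W)$. For a rational number $0<\varepsilon<1$, set
\[
\mJ=\mJ\big(\fa^{(1-\varepsilon)\lambda}\,\fb^{\varepsilon A(G_0)}\big)
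\quad\text{and}\quad
Y=\V\big(\mJ(\fa^{(1-\varepsilon)\lambda})\big).
\]
By the minimality of $\lambda$, we have $Z\not\subset Y$. As $\ord_{G_0}\fb\geq1$, the divisor $G_0$ satisfies the inequality in (J1) for $\mJ$, so $W\subset\V(\mJ)$. If a divisor $G$ satisfies this inequality and its center is not in $W$, then $\ord_G\fb=0$, so its center lies in $Y$. Thus
\[
W\subset\V(\mJ)\subset W\cup Y,
\]
and any generating set of $\mJ$ isolates $W$ along $Z$.

Finally, let $\fb$ be generated in degree at most $e'$. For $\varepsilon$ small enough,
\[
(1-\varepsilon)\lambda e+\varepsilon A(G_0)e'<ne+1.
\]
By (J2), $\mJ$ is then generated in degree at most $ne$.
\end{proof}

\begin{remark}
The variety $W$ need not be a component of $\V(\fa)$. If $\fa$ defines three concurrent lines in the plane and $Z$ is their common point, the proof gives $W=Z$.
\end{remark}

\subsection{Recurrent loops}

\begin{definition}
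A loop $\mL$ is \emph{recurrent} if it is unguarded and $F_i(Z_\mL)$ is Zariski dense in $Z_\mL$ for every $i$.
\end{definition}

For example, an unguarded loop whose branches are polynomial automorphisms is recurrent. Indeed, the descending chain of varieties $F_i^t(Z_\mL)$ stabilizes and $F_i$ is injective, so $F_i(Z_\mL)=Z_\mL$.

\begin{theorem}\label{thm:main}
Let $\mL$ be recurrent, let $Z_1,\ldots,Z_q$ be the components of $Z_\mL$, and let
\[
\delta=d\,(nD)^{nq}.
\]
There is an inductive variety $W=W_1\cup\cdots\cup W_q\subset\V(I_{\mL,d})$ such that each $W_j$ is irreducible, contains $Z_j$, and is isolated along $Z_j$ by polynomials of degree at most $\delta$. In particular, $\deg W\leq q\delta^n$ and
\[
\Delta_\mL(d)\leq q\,d^n(nD)^{n^2q}.
\]
\end{theorem}
\begin{proof}
If $I_{\mL,d}=0$, take $W_j=\C^n$. Assume from now on that $I_{\mL,d}\neq0$.

For each $i$, the $q$ irreducible varieties $\overline{F_i(Z_j)}$ cover $Z_\mL$. Each of the $q$ components must be one of them, so there is a permutation $\sigma_i$ with
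\begin{equation}\label{eq:perm}
\overline{F_i(Z_j)}=Z_{\sigma_i(j)}\quad\text{for all }j.
\end{equation}

We maintain irreducible varieties $W_j$ with $Z_j\subset W_j\subset\V(I_{\mL,d})$, together with sets $E_j$ that isolate $W_j$ along $Z_j$. To start, apply Lemma~\ref{lem:isolate} to each $Z_j$ and the ideal generated by $I_{\mL,d}$. This gives $\dim W_j\leq n-1$, and polynomials of degree at most $nd$.

Suppose that all elements of all the $E_j$ have degree at most $e$, and that $P\circ F_i$ does not vanish on $W_j$ for some $i,j$ and some $P\in E_{\sigma_i(j)}$. By \eqref{eq:perm}, $P\circ F_i$ vanishes on $Z_j$. Apply Lemma~\ref{lem:isolate} to $Z_j$ and the ideal generated by $E_j\cup\{P\circ F_i\}$. We obtain $W_j'$, isolated along $Z_j$ by a set $E_j'$ of polynomials of degree at most $nDe$. Since $W_j'$ is irreducible and $Z_j\subset W_j'\subset\V(E_j)$, we have $W_j'\subset W_j$. The inclusion is strict, because $P\circ F_i$ vanishes on $W_j'$. Replace $(W_j,E_j)$ by $(W_j',E_j')$.

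Each step lowers the dimension of one $W_j$, so there are at most $(n-1)q$ steps. At the end, the elements of the $E_j$ have degree at most
\[
nd\,(nD)^{(n-1)q}\leq\delta.
\]
Moreover, for all $i$ and $j$, the irreducible variety $\overline{F_i(W_j)}$ lies in $\V(E_{\sigma_i(j)})$. By \eqref{eq:perm}, it contains $Z_{\sigma_i(j)}$, so it lies in $W_{\sigma_i(j)}$. Hence $W$ is inductive. Each $W_j$ is a component of $\V(E_j)$, so the last assertions follow from (B1) and (B2).
\end{proof}

\subsection{Single-path loops}

With one branch, no assumption on the update is needed, and a guard is allowed.

\begin{corollary}\label{cor:singlepath}
Every single-path loop $\mL$ satisfies $\Delta_\mL(d)\leq q\,d^n(nD)^{n^2q}$, where $q=q(\mL)$.
\end{corollary}
\begin{proof}
If $Z_\mL$ is finite, it is an inductive variety of degree $q$, and (B2) applies. Otherwise, the guard never fails and the states $\ab_t=F_1^t(\ab)$ are distinct.

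The closures of the sets $\{\ab_t\mid t\geq s\}$ decrease with $s$, so they stabilize at a variety $Z'$. Then $F_1(Z')$ is a dense subset of $Z'$. Let $s$ be the least index with $\ab_s\in Z'$. The loop $\mL'=\mL(\ab_s,1,F_1)$ has $Z_{\mL'}=Z'$, so it is recurrent. Furthermore, $q=q(\mL')+s$ and $I_{\mL,d}\subset I_{\mL',d}$.

Let $W'$ be given by Theorem~\ref{thm:main} for $\mL'$. Then $W'\cup\{\ab_0,\ldots,\ab_{s-1}\}$ is inductive for $\mL$, lies in $\V(I_{\mL,d})$, and has degree at most $q\,d^n(nD)^{n^2q}$. We conclude by (B2).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generating polynomial invariants}\label{sec:algo}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The constructions above use $Z_\mL$, which we cannot compute. We now show that the degree bound alone is enough to compute $I_{\mL,d}$. In this section, $\ab$, $h$ and the $F_i$ are defined over $\Q$. As in \cite{BMP}, we count arithmetic operations in $\Q$, including tests for equality.

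We use Koll\'ar's effective Nullstellensatz \cite[Corollary~1.7]{Kol} in the following form. Let $P_1,\ldots,P_s$ be polynomials in $\nu$ variables of degree at most $e$, with $e\geq3$, and let $f$ vanish on their common zeros. Then some power of $f$ equals $\sum_iA_iP_i$, with $\deg(A_iP_i)\leq(1+\deg f)e^\nu$.

\begin{lemma}\label{lem:sample}
There is a procedure {\normalfont\textsf{Sample}} that takes a set $E$ of $s\geq1$ polynomials and a polynomial $Q$ in $\Q[\xb]$, all of degree less than $e$ with $e\geq3$, and decides whether $\V(E)\setminus\V(Q)$ is empty. If not, it computes the coordinate ring $\Q[B]$ of a non-empty finite subset $B\subset\V(E)\setminus\V(Q)$ defined over $\Q$. It performs $s^{O(1)}e^{O(n^2)}$ operations.
\end{lemma}
\begin{proof}
Let $\nu=n+1$, and let $Y\subset\C^\nu$ be defined by $E$ and $1-x_0Q$. By the effective Nullstellensatz, the emptiness of $Y$, or of a linear section of $Y$, is decided by a linear system of size $s\,e^{O(n^2)}$. Assume that $Y\neq\emptyset$.

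For $j=1,\ldots,n$ in turn, look for $c\in\{0,\ldots,e^\nu\}$ such that $Y\cap\V(x_j-c)\neq\emptyset$. If there is one, add $x_j-c$ to the equations of $Y$. If there is none, $x_j$ takes finitely many values on $Y$. Indeed, otherwise a linear section of $Y$ would have as a component a curve of degree at most $e^\nu$ on which $x_j$ is not constant. On this curve, $x_j$ can omit only its values at the places at infinity, and there are at most $e^\nu$ such places.

At the end, $Y$ is finite and non-empty, with at most $e^\nu$ points. Hence, for each $0\leq j\leq n$, a non-zero polynomial in $x_j$ of degree at most $e^\nu$ vanishes on $Y$. By the effective Nullstellensatz, linear algebra in degree $e^{O(n)}$ finds a non-zero polynomial in $x_j$ that lies in the ideal generated by the equations of $Y$. Let $f_j$ be its square-free part.

The algebra $\Q[x_0,\ldots,x_n]/\langle f_0,\ldots,f_n\rangle$ has dimension $e^{O(n^2)}$ and is a product of fields. Its quotient by the equations of $Y$ is therefore reduced, and so it is the coordinate ring of $Y$. It is computed by linear algebra. Forgetting $x_0$ maps $Y$ isomorphically onto the required set $B$.
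\end{proof}

Algorithm~\ref{alg:closure} starts from all equations of degree at most $\Delta$ that hold initially. It removes equations whenever it finds a counterexample to the induction step. It thus combines the degree truncation of \cite{RCK} with counterexamples of the kind used in \cite{ICE}.

\begin{algorithm}[H]
\caption{\textsf{InductiveClosure}}\label{alg:closure}
\begin{algorithmic}[1]
\Require A loop $\mL(\ab,h,(F_1,\ldots,F_k))$ over $\Q$ and an integer $\Delta\geq\max(1,\deg h)$.
\Ensure A basis of a space $E\subset\Q[\xb]_{\leq\Delta}$ such that $\V(E)$ is inductive.
\State $E\gets\{P\in\Q[\xb]_{\leq\Delta}\mid P(\ab)=0\}$;
\While{$\V(E)\not\subset\V(h\cdot(Q\circ F_i))$ for some $i$ and some basis element $Q$ of $E$}
\State $\Q[B]\gets\textsf{Sample}(E,\,h\cdot(Q\circ F_i))$;
\State\label{step:cut} $E\gets\{P\in E\mid P\circ F_i=0\text{ in }\Q[B]\}$;
\EndWhile
\State \Return a basis of $E$;
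\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Algorithm~\ref{alg:closure} terminates after $k(D\Delta)^{O(n^2)}$ operations, and its output satisfies the following:
\begin{itemize}
\item[$(a)$] $\V(E)$ is the smallest inductive variety defined by equations of degree at most $\Delta$, and every element of $E$ is an invariant;
\item[$(b)$] if $\Delta\geq\Delta_\mL(d)$, then $E\cap\Q[\xb]_{\leq d}$ spans $I_{\mL,d}$.
\end{itemize}
\end{theorem}
\begin{proof}
Step~\ref{step:cut} removes $Q$ from $E$, so there are at most $m=\binom{n+\Delta}{n}$ iterations. Each one makes at most $km+1$ calls to \textsf{Sample}, with at most $m$ equations of degree at most $2D\Delta$, and solves one linear system. Lemma~\ref{lem:sample} gives the cost.

$(a)$ At termination, $\V(E)$ is inductive. Hence it contains $Z_\mL$, and $E$ consists of invariants. Let $W$ be any inductive variety defined by equations of degree at most $\Delta$, and let $E_\C$ be the complex span of $E$. We claim that, throughout the execution,
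\begin{equation}\label{eq:keep}
I(W)\cap\C[\xb]_{\leq\Delta}\subset E_\C.
\end{equation}
This holds initially, since $\ab\in W$. If it holds before an iteration, then $\V(E)\subset W$, so $B\subset W\setminus\V(h)$ and $F_i(B)\subset W$. As $B$ is defined over $\Q$, the new space $E_\C$ consists of those elements of the old one that vanish on $F_i(B)$. This proves \eqref{eq:keep}, and therefore $\V(E)\subset W$.

$(b)$ Choose such a $W$ inside $\V(I_{\mL,d})$. By \eqref{eq:keep}, $I_{\mL,d}\subset E_\C\cap\C[\xb]_{\leq d}$. The reverse inclusion follows from $(a)$.
\end{proof}

\begin{remark}
The states in $B$ need not be reachable. The algorithm is sound for every $\Delta$, and an upper bound on $q(\mL)$ is needed only to guarantee that no invariant is missed. In comparison with \cite[Theorem~3.2]{BMP}, the degree reached after $N$ compositions is replaced by $D\Delta$. The exponent remains $O(n^2)$, although we generate all invariants of degree at most $d$ rather than test a single one.
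\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Invertible loops}\label{sec:invertible}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now bound $q(\mL)$ under a condition that can be checked on the loop. For a prime $p$, let $\Z_{(p)}$ be the ring of rational numbers whose denominator is prime to $p$.

\begin{definition}
An unguarded loop is \emph{invertible at $p$} if $\ab\in\Z_{(p)}^n$, and each $F_i$ has coefficients in $\Z_{(p)}$ and permutes $(\Z/p^2\Z)^n$.
\end{definition}

In this case, $\Jac F_i(\bb)$ is invertible modulo $p$ for all $\bb\in\Z_p^n$. Otherwise, a non-zero vector $\mathbf v$ in its kernel would give $F_i(\bb+p\mathbf v)\equiv F_i(\bb)\pmod{p^2}$. By Hensel's lemma, $F_i$ permutes $(\Z/p^e\Z)^n$ for every $e$. Consequently, every composition $u$ of the $F_i$ satisfies
\begin{equation}\label{eq:return}
\lim_{N\to\infty}u^{N!}(\bb)=\bb\quad\text{in }\Z_p^n,\quad\text{for all }\bb\in\Z_p^n.
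\end{equation}

We also use Poonen's interpolation theorem \cite{Poo}, in the following special case. Let $\Z_p\langle\cdot\rangle$ denote the ring of power series whose coefficients tend to $0$. If $f\in\Z_p[\yb]^n$ satisfies $f\equiv\yb\pmod{p^2}$ coefficientwise, then there is $\Phi\in\Z_p\langle t,\yb\rangle^n$ with $\Phi(t,\yb)=f^t(\yb)$ for all $t\in\N$.

\begin{proposition}\label{prop:padic}
If $\mL$ is invertible at $p$, then $\mL$ is recurrent and $q(\mL)\leq p^{2n^2+4n}$.
\end{proposition}
\begin{proof}
The Zariski closure of a set of rational points is defined over $\Q$, and so is each of its components. In particular, it contains every rational point that is a $p$-adic limit of points of the set. By \eqref{eq:return}, every reachable state lies in $\overline{F_i(Z_\mL)}$, so $\mL$ is recurrent.

Let $M$ be the monoid generated by the $F_i$. It acts by permutations on the finite set
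\[
\Omega=(\Z/p^4\Z)^n\times\mathrm{GL}_n(\Z/p^2\Z),\qquad
u\cdot(\bb,A)=(u(\bb),\,\Jac u(\bb)\,A).
\]
Let $\omega\in\Omega$ be the class of $(\ab,\mathrm{Id})$, and let $M_0=\{w\in M\mid w\cdot\omega=\omega\}$. Let $Y$ be the Zariski closure of $\{w(\ab)\mid w\in M_0\}$.

We first show that $Y$ is irreducible. For $w\in M_0$, Taylor's formula gives
\[
p^{-2}\big(w(\ab+p^2\yb)-\ab\big)\equiv\yb\pmod{p^2}.
\]
Hence, for any list $w_1,\ldots,w_s$ in $M_0$, the interpolation theorem shows that the map
\[
\N^s\longrightarrow\Q^n,\qquad(t_1,\ldots,t_s)\longmapsto w_1^{t_1}\circ\cdots\circ w_s^{t_s}(\ab)
\]
is given by an element of $\Z_p\langle t_1,\ldots,t_s\rangle^n$. A series of this kind that vanishes on $\N^s$ vanishes on $\Z_p^s$, and so is zero. Thus the ideal of the image in $\Q[\xb]$ is the kernel of a homomorphism into an integral domain, and the closure of the image is irreducible. Concatenating two lists gives a closure that contains both closures. Therefore, a closure of maximal dimension contains all the others, and it equals $Y$.

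Now choose $u_1,\ldots,u_r\in M$ such that the $u_j\cdot\omega$ are the distinct elements of $M\cdot\omega$. Let $u\in M$, and let $j$ be such that $u\cdot\omega=u_j\cdot\omega$. For large $N$, the map $u_j^{N!}$ acts trivially on $\Omega$, so $u_j^{N!-1}\circ u\in M_0$. It follows that $u_j^{N!}(u(\ab))\in u_j(Y)$. By \eqref{eq:return}, $u(\ab)\in\overline{u_j(Y)}$. Hence $Z_\mL$ is the union of the $r$ irreducible varieties $\overline{u_j(Y)}$, and $r\leq|\Omega|\leq p^{2n^2+4n}$.
\end{proof}

\begin{theorem}\label{thm:invertible}
Let $\mL$ be an unguarded loop that is invertible at $p$, and let $\bar q=p^{2n^2+4n}$. Then
\[
\Delta_\mL(d)\leq\bar q\,d^n(nD)^{n^2\bar q},
\]
and a basis of $I_{\mL,d}$ can be computed with $k\,d^{O(n^3)}(nD)^{O(n^4\bar q)}$ operations in $\Q$.
\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:padic} with Theorems~\ref{thm:main} and~\ref{thm:algo}.
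\end{proof}

In the next statement, the input size counts coefficients in binary and degrees in unary.

\begin{corollary}\label{cor:auto}
Let $\mL$ be an unguarded loop with $\ab\in\Q^n$ whose branches are polynomial automorphisms over $\Q$.
\begin{itemize}
\item[$(a)$] If $\ab$, the $F_i$ and their inverses are integral, a basis of $I_{\mL,d}$ can be computed with $k\,d^{O(n^3)}(nD)^{2^{O(n^2)}}$ operations in $\Q$. This is polynomial in $k,d,D$ for fixed $n$.
\item[$(b)$] In general, a basis of $I_{\mL,d}$ can be computed with a number of operations that is doubly exponential in the input size. In particular, whether a given polynomial over $\Q$ is an invariant can be decided in triply exponential time on a Turing machine.
\end{itemize}
\end{corollary}
\begin{proof}
$(a)$ The loop is invertible at $2$.

$(b)$ Each $\det\Jac F_i$ is a non-zero rational constant. Let $p$ be the least prime that divides neither a denominator in the input nor the numerator of one of these constants. The product of these integers has polynomially many digits, so $p$ is polynomially bounded in the input size.

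The map $F_i-F_i(0)$ has a formal inverse with coefficients in $\Z_{(p)}$, because its linear part is invertible over this ring. Hence $F_i^{-1}$ has coefficients in $\Z_{(p)}$, and $\mL$ is invertible at $p$. Thus $\bar q$ is at most exponential in the input size, and Theorem~\ref{thm:invertible} gives the number of operations. Each operation multiplies the largest bit length by at most a constant, which gives the last claim.
\end{proof}

\begin{example}
The benchmark \texttt{Fib1} of \cite{BMP} has the update $(x_2,x_3,2x_2x_3-x_1)$. The Markov triples loop has the branches $(x_1,3x_1x_2-x_3,x_2)$ and $(x_2,3x_2x_3-x_1,x_3)$. All three maps have integral polynomial inverses, so Corollary~\ref{cor:auto}$(a)$ applies for every integer initial value. Theorem~\ref{thm:invertible} also covers maps that are not automorphisms, such as $\xb+pG(\xb)$ for any $G\in\Z[\xb]^n$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
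\section{Lower bounds}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Both of our constructions run two copies of the same computation, with one lagging behind the other. An invariant of low degree says that the copies agree whenever the slow one has caught up. Any inductive proof has to describe how they are related in the meantime.

For $e\geq2$, let $H(y_1,y_2)=(y_2,\,y_2^e-y_1)$. This H\'enon map has an integral polynomial inverse. Let
\[
\Gamma_m=\{(H^m(\yb),\yb)\mid\yb\in\C^2\}\subset\C^4.
\]

\begin{lemma}\label{lem:graph}
If $\Gamma_m$ is defined by equations of degree at most $\Delta$, then $\Delta\geq e^{m/2}$.
\end{lemma}
\begin{proof}
Write $(v,v')$ for the coordinates on $\C^2\times\C^2$. The second coordinate of $H^m(0,y_2)$ has degree $e^m$ in $y_2$. Hence, for general $c$, the plane $\{v_1'=0,\ v_2=c\}$ meets $\Gamma_m$ in exactly $e^m$ points. By (B1), applied in this plane, $e^m\leq\Delta^2$.
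\end{proof}

\subsection{Dependence on the number of variables}

\begin{proposition}\label{prop:lowern}
For every $L\geq1$ and $D\geq2$, there is an unguarded loop with $n=8L$ variables, initial value $0$, and three branches of degree at most $D$ that are invertible over $\Z$, such that $q(\mL)=1$ and $\Delta_\mL(1)\geq D^{n/16}$.
\end{proposition}
\begin{proof}
Take $e=D$. The state consists of blocks $(v,v')\in\C^2\times\C^2$ in positions $j\in\Z/2L\Z$. The branch $F_1$ moves block $j$ to position $j+1$. While doing so, it applies $H$ to $v$ if $0\leq j<L$, and to $v'$ if $L\leq j<2L$. The branches $F_2$ and $F_3$ add $(1,0)$ and $(0,1)$, respectively, to both halves of block $0$.

For $0\leq j\leq2L$, let $Y_j=\Gamma_{\min(j,2L-j)}$. The move from position $j$ to position $j+1$ is a bijection of $\C^4$ that maps $Y_j$ onto $Y_{j+1}$. Hence $Y=\prod_{j<2L}Y_j$ is inductive.

The variety $Z_\mL$ is stable under the branches and their inverses. By Zariski density, it is stable under all translations of block $0$ along the diagonal $Y_0$, and so under their conjugates by powers of $F_1$. These maps generate a group acting transitively on $Y$. Therefore $Z_\mL=Y$, which is irreducible.

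The equations $v=v'$ in block $0$ are invariants of degree $1$. Let $W$ be an inductive variety on which they hold. Applying $F_1^{2L-j}$ shows that block $j$ of every point of $W$ lies in $Y_j$, so $W=Y$. Setting all blocks except block $L$ to zero turns equations for $W$ into equations for $\Gamma_L$. By Lemma~\ref{lem:graph}, some of them have degree at least $D^{L/2}$.
\end{proof}

\subsection{Dependence on the number of components}

\begin{theorem}\label{thm:lower}
For every $r\geq1$, there is an unguarded single-path loop $\mL$ with $n=2r+6$ variables, an integer initial value, and an update of degree at most $6r+3$ that is invertible over $\Z$, such that
\[
q(\mL)=2^{r+2}\qquad\text{and}\qquad\Delta_\mL(r+2)\geq3^{(2^r-1)/2}.
\]
\end{theorem}
\begin{proof}
Take $e=3$, so that $H(-\yb)=-H(\yb)$, and let $L=2^r$. The matrix
\[
R(c)=\begin{pmatrix}1-c^2&2c-c^3\\-c&1-c^2\end{pmatrix}
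\]
has determinant $1$. Moreover, $R(0)$ is the identity and $R(1)$ maps $(u,u')$ to $(u',-u)$.

The variables are the \emph{clock} pairs $(u_i,u_i')$ for $0\leq i\leq r$, and $v,v'\in\C^2$. Let $c_i=\prod_{j<i}u_j^2$, with $c_0=1$. The update $F$ performs the simultaneous assignments
\[
(u_i,u_i')\gets R(c_i)\,(u_i,u_i'),\qquad(v,v')\gets R(c_r)\,(H(v),v').
\]
Its degree is at most $6r+3$. It can be inverted over $\Z$ one pair at a time, in increasing order of $i$, and then on $(v,v')$. Initially, $(u_i,u_i')=(0,1)$ for all $i$, and $v=v'=\yb_0=(1,2)$.

\smallskip
\emph{The reachable states.} Each clock pair stays in $\{(0,\pm1),(\pm1,0)\}$, and $u_i^2$ changes exactly when all $u_j^2$ with $j<i$ equal $1$. Thus, at time $t$, the $u_i^2$ are the binary digits of $t$ modulo $2L$. In $2L$ steps, the $i$-th pair is rotated $2L/2^i$ times, so the clock has period exactly $4L$. Furthermore, $c_r=1$ if $t\equiv-1\pmod L$, and $c_r=0$ otherwise.

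Starting from $(v,v')=(\yb,\yb)$ at a time divisible by $2L$, the values after $L-1$, $L$ and $2L$ steps are
\[
(H^{L-1}(\yb),\yb),\qquad(\yb,-H^L(\yb)),\qquad(-H^L(\yb),-H^L(\yb)).
\]
The product $u_0'\cdots u_r'$ is non-zero exactly at the times divisible by $2L$. Hence
\[
g_l=u_0'\cdots u_r'\,(v_l-v_l'),\qquad l=1,2,
\]
are invariants of degree $r+2$.

At time $4Lj$, we have $v=v'=H^{2Lj}(\yb_0)$. These points are distinct, as their coordinates increase. No positive iterate of a H\'enon map preserves an algebraic curve \cite{BS}, so they are Zariski dense in $\C^2$. It follows that $Z_\mL$ consists of one irreducible surface over each of the $4L$ clock states. Over the clock state $\tau$ reached at time $L-1$, this surface is $\Gamma_{L-1}$.

\smallskip
\emph{The inductive varieties.} Let $W\subset\V(g_1,g_2)$ be inductive, and let $W_\tau\subset\C^4$ be its fiber over $\tau$. Then $\Gamma_{L-1}\subset W_\tau$. Conversely, let $(v,v')\in W_\tau$. After $L+1$ steps, all digits of the clock are zero, and this pair has become $(-H(v),-H^L(v'))$. Since $g_1$ and $g_2$ vanish there, $v=H^{L-1}(v')$. Hence $W_\tau=\Gamma_{L-1}$. Substituting $\tau$ in equations for $W$ does not raise their degrees, so Lemma~\ref{lem:graph} completes the proof.
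\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We bounded the degree needed to make polynomial invariants inductive, in terms of $n,d,D$ and the number $q$ of components of the closure of the reachable states:
\begin{itemize}
\item for every loop, the bound is elementary;
\item for recurrent loops and single-path loops, it is polynomial in $d$ and singly exponential in $n$ and $q$;
\item for unguarded loops that are invertible over $\Z$ and start at an integer point, it is doubly exponential in $n$, and a double exponential is necessary.
\end{itemize}
For the last class, all invariants of degree at most $d$ can be generated with polynomially many arithmetic operations in each fixed dimension.

These results have limitations. Section~\ref{sec:invertible} does not cover guards, which can make $q$ arbitrarily large even for the update $x\gets x+1$. The polynomial bound counts arithmetic operations rather than bit operations, its exponent is very large, and we have not implemented Algorithm~\ref{alg:closure}. Our lower bounds concern the degree of inductive proofs, and not the complexity of the decision problem.

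We leave two questions open. Does the singly exponential bound of Theorem~\ref{thm:main} hold for all branching loops? And, since the equations that isolate each $W_j$ have degree linear in $d$, can the factor $d^n$ in the bound on $\Delta_\mL(d)$ be replaced by $d$?

\end{document}
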